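# Quartet-Based Discovery of Shallow Latent Variables: Tight Worst-Case Bounds for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang showed that the $k$ shallow latent variables of a regular hierarchical latent class structure with $n$ observed variables can be found from $O(kn^2)$ quartet submodels, provided that every submodel is learned correctly. Their procedure can request these submodels in $k$ successive batches, or rounds. Under the same assumption, we determine the worst-case number of submodels up to a constant factor, for every number of rounds and every known bound $k\ge2$ on the number of shallow latent variables. For $k\ge4$, it is $\Theta(n^3)$ in one round, $\Theta(\min\{k^{1/4}n^{9/4},n^{7/3}\})$ in two rounds, and $\Theta(n^2)$ in three or more. The lower bounds hold for randomized algorithms with error probability $1/3$. The algorithms that attain these three bounds are deterministic and return the whole structure. If the degrees are bounded by $\Delta$ instead, the randomized two-round complexity is $\Theta(n^2\min\{\Delta^{1/2},n^{1/3}\})$.

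## 1 Introduction

A hierarchical latent class (HLC) model is a graphical model on a tree. Its leaves are the *manifest* variables, which are observed, and its other nodes are *latent*. A latent variable with a manifest neighbor is *shallow*. Chen and Zhang (2006a) proposed to discover the shallow latent variables by fitting submodels to quartets of manifest variables, and asked how few submodels are enough. Assuming that each fit returns the true sub-structure, their procedure `FindSC` uses $O(kn^2)$ of them. Here $n$ counts the manifest variables and $k$ the shallow latent ones.

Each fit is expensive, but different quartets can be fitted in parallel. So it also matters how often an algorithm must wait for answers before choosing new quartets. `FindSC` can be run with one batch of quartets, or *round*, for each shallow latent variable. This leads to the following question:

> How far can the number of submodels and the number of rounds be reduced together?

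We give the answer up to constant factors. For structures with at most $k$ shallow latent variables, and with error-free submodels, the worst-case number of submodels has the following order.

| | 1 round | 2 rounds | 3 or more rounds |
|---|---|---|---|
| $k=2$ | $n^2$ | $n^2$ | $n^2$ |
| $k=3$ | $n^3$ | $n^2$ | $n^2$ |
| $4\le k\le n^{1/3}$ | $n^3$ | $k^{1/4}n^{9/4}$ | $n^2$ |
| $n^{1/3}\le k\le n$ | $n^3$ | $n^{7/3}$ | $n^2$ |

The table is the same for deterministic and randomized algorithms. Its main content is the middle column and the fact that three rounds reach the quadratic bound. Three rounds and $5n^2/3$ submodels recover any regular structure, including its deep latent variables. Two rounds are polynomially more expensive, already for $k=4$.

We also determine how the sizes of two rounds trade off against each other, and how the randomized two-round cost grows with the maximum degree.

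## 2 Related work

Chen and Zhang (2006b) continued their work by allowing erroneous submodels. We keep the error-free setting, which is closely tied to the reconstruction of rooted trees from queries about three leaves.

With unlimited adaptivity that problem is well understood. Pearl and Tarsi (1986) used $O(n\log n)$ queries for bounded degree. Kannan, Lawler and Warnow (1996) obtained quadratic upper and lower bounds for arbitrary degree. Brodal *et al.* (2001) proved the bound $\Theta(n\Delta\log_\Delta n)$ for degree $\Delta$. Thus the factor $k$ in $O(kn^2)$ could already be removed, but by sequential algorithms.

For one round, Emamjomeh-Zadeh and Kempe (2018) proved an $\Omega(n^3)$ bound for reconstructing the whole tree, and Arvanitakis *et al.* (2026) give the quartet version. Their observation is that a small subtree can be resolved only by a query containing three of its leaves. We use it in Lemma 2. Our one-round lower bound and our quadratic lower bound are adaptations of these known arguments.

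The closest work on several rounds is that of Afshar *et al.* (2020). They reconstruct a binary tree in $O(\log n)$ rounds with $O(n\log n)$ queries, with high probability, and note that their algorithm can be modified for higher degrees. Their setting has fixed degree, whereas a latent variable in an HLC model may have arbitrarily many neighbors.

Tradeoffs between rounds and queries are classical for sorting (Alon, Azar and Vishkin 1986). They have recently been studied for learning a partition from same-block queries (Black, Mazumdar and Saha 2025; Chakrabarty, Dudeja and Saulpic 2026). We also learn a partition, but a single quartet cannot in general confirm that two variables belong to the same block, so those algorithms do not apply directly.

## 3 HLC Structures and Problem Statement

We follow the terminology of Chen and Zhang (2006a). A *regular HLC structure* $\mathcal S$ is an unrooted tree whose leaves are $n\ge4$ manifest variables and whose latent nodes have degree at least 3. All structures below are regular. The manifest neighbors of a shallow latent node form a *sibling cluster*. Discovering the shallow latent variables means finding the partition into sibling clusters.

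The tree that $\mathcal S$ induces on a quartet $\{X,Y,W,Z\}$ is the *dogbone* $[XY|WZ]$ if some edge separates $X,Y$ from $W,Z$. It is a *fork* if no edge splits the quartet into two pairs. A *query* is a call to the quartet learner.

**Assumption 1** *Every query returns the tree that $\mathcal S$ induces on the quartet.*

An *$r$-round algorithm* submits at most $r$ batches of queries, each chosen from the answers to earlier batches. It then outputs a partition of the manifest variables. Its cost is the largest total number of queries in any run. A randomized algorithm must be correct with probability at least $2/3$ on every structure in the class under study. The algorithm knows this class.

All implicit constants are absolute, and asymptotic statements are for large $n$.

## 4 Technical Preparations

It is convenient to work with rooted trees in which every internal node has at least two children. We identify a node with its *clade*, the set of leaves below it. The restriction $T|A$ has as its clades the nonempty intersections of $A$ with clades of $T$.

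Let $\langle x,y\rangle$ be the smallest clade containing $x$ and $y$. For distinct leaves, write $xy|z$ if $z\notin\langle x,y\rangle$. A triple is either *resolved* in one of these three ways, or it is a *fan*. Two trees *agree* on a triple if it has the same type in both. We need the following standard facts.

**Lemma 1** *Let $T$ be a rooted tree.*

1. *$T$ is determined by the types of its triples.*
2. *For fixed $z$, the relation "$x=y$ or $xy|z$" is an equivalence relation on the other leaves.*
3. *Permuting the leaves within a clade $K$ changes no triple that has a member outside $K$.*
4. *The leaves have an* interval order, *that is, an order in which every clade is an interval.*

**Proof:** Every clade with at least two leaves has the form $\langle x,y\rangle$, and the triples containing $x,y$ determine this set. This gives (1). The classes in (2) are the maximal clades avoiding $z$. For (3), a clade containing a leaf outside $K$ either contains $K$ or avoids it. A depth-first traversal gives (4). □

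The next proposition translates between quartets and triples.

**Proposition 1**

1. *Root $\mathcal S$ at a manifest variable $X_0$ and delete $X_0$, obtaining a rooted tree $T$. Then $T$ determines $\mathcal S$, and the query $\{X_0,x,y,z\}$ reveals the type of $\{x,y,z\}$ in $T$.*
2. *Let $\mathcal S$ be obtained from a rooted tree $F$ by forgetting the root, and suppressing it if it has two children. Then the answer to a query depends only on the types in $F$ of its four triples.*

**Proof:** In (1), we recover $\mathcal S$ by attaching $X_0$ to the root. The answer is $[xy|zX_0]$ exactly when some clade contains $x,y$ and avoids $z$. In (2), the answer is $[xy|wz]$ exactly when $\{x,y\}$ or $\{w,z\}$ is a clade of $F|\{x,y,w,z\}$. Now apply Lemma 1 (1). □

In the algorithms, $T$ is the tree of Proposition 1 (1) and $V$ is its set of $n-1$ leaves. To *ask a triple* means to query it together with $X_0$.

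Once the tree on a set $A$ is known, one round locates any further leaf in it, whatever the degrees.

**Proposition 2** *Let $a_1,\dots,a_p$ be an interval order of $T|A$, and let $b\notin A$. Then $T|A$ and the types of the triples $\{a_i,a_{i+1},b\}$ determine $T|(A\cup\{b\})$.*

**Proof:** Let $T'$ be consistent with the same information. By symmetry, it suffices to show that a triple containing $b$ that is resolved in $T$ is resolved in the same way in $T'$.

Suppose $a_ia_j|b$ in $T$, with $i<j$. The clade $\langle a_i,a_j\rangle$ contains $a_i,\dots,a_j$. Hence $a_la_{l+1}|b$ holds in both trees for $i\le l<j$. Lemma 1 (2) gives $a_ia_j|b$ in $T'$.

Suppose $a_ib|a_j$ in $T$. Reversing the order if necessary, assume $i<j$. Let $a_l$ be the last element of the interval $A\cap\langle a_i,b\rangle$, so that $i\le l<j$. Then $a_lb|a_{l+1}$ holds in both trees. The clade $\langle a_l,b\rangle$ of $T'$ meets $A$ in an interval that contains $a_l$ but not $a_{l+1}$. It therefore avoids $a_j$, and $a_lb|a_j$ holds in $T'$. Also, either $i=l$ or $a_ia_l|a_j$. Lemma 1 (2) gives $a_ib|a_j$ in $T'$. □

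## 5 Discovery in Few Rounds: The Principle

Let $A,B,C$ be disjoint nonempty subsets of $V$, called *blocks*, each of size at most $m$. A triple is *transversal* if it has one member in each block. Suppose that we know all the other triples in $A\cup B\cup C$, and hence the tree on the union of any two blocks. There are up to $m^3$ transversal triples. We show that at most $3m$ of them determine the rest, and that they can be chosen all at once.

A *link* between $A$ and $B$ is a clade of $T|(A\cup B)$ with exactly two children, one contained in $A$ and the other in $B$. For each such link, pick members $a\in A$ and $b\in B$ of it. Then pick $c\in C$ *nearest* to $a$, meaning that no $c''\in C$ satisfies $ac''|c$. Any $c$ that minimizes $\langle a,c\rangle$ will do. We call $\{a,b,c\}$ the *probe* of the link.

Define links and probes in the same way for the other two pairs of blocks. These choices use no transversal triple.

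**Theorem 1** *The non-transversal triples and the probes determine $T|(A\cup B\cup C)$. If $\mathcal S$ has at most $k$ shallow latent nodes, there are at most $3\min\{k,m\}$ probes.*

**Proof:** We first count. Distinct links between $A$ and $B$ are disjoint, because every proper subclade of a link lies in one block. So there are at most $m$ of them. The clades $\langle a,b\rangle$ of $T$ that they span are also disjoint, since nested clades would give nested links. Each contains a latent node all of whose children are leaves. So there are at most $k$ such links. The same holds for the other two pairs of blocks.

Now let $T'$ agree with $T$ on the non-transversal triples and the probes. Both trees have the same links and the same nearest leaves. By symmetry, it suffices to take $a\in A$, $b\in B$, $c\in C$ with $ab|c$ in $T$, and prove $ab|c$ in $T'$.

Let $L=\langle a,b\rangle$ in $T|(A\cup B\cup C)$, so that $c\notin L$. Write $x\sim y$ if $x=y$ or $xy|c$ in $T'$. This is an equivalence relation, and

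$$x\sim y\quad\text{whenever }x,y\in L\text{ and }\{x,y,c\}\text{ is not transversal.}\tag{1}$$

In particular, $L\cap A$ lies in one class, and so does $L\cap B$. It remains to find $a'\in L\cap A$ and $b'\in L\cap B$ with $a'\sim b'$.

Let $M\subseteq L$ be a minimal clade of $T|(A\cup B)$ that meets both $A$ and $B$. Each child of $M$ lies in one block.

Suppose that $M$ has at least three children. Exchanging $A$ and $B$ if necessary, pick $a',a''\in A$ and $b'\in B$ from three different children. They form a fan in both trees, so $b'$ belongs to the clade $\langle a',a''\rangle$ of $T'$. By (1), this clade avoids $c$. Hence $a'\sim b'$.

Otherwise $M$ is a link. Let $\{a',b',c'\}$ be its probe, with $c'$ nearest to, say, $a'$. If $c'\in L$, then $a'\sim c'\sim b'$ by (1). If $c'\notin L$, then $a'b'|c'$ holds in $T$ and hence in $T'$. Were $c$ in the clade $\langle a',b'\rangle$ of $T'$, we would have $a'c|c'$ in $T'$ and hence in $T$. This contradicts the choice of $c'$. So again $a'\sim b'$. □

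## 6 Discovery in Few Rounds: The Algorithms

Theorem 1 supplies the last round of both procedures in Figure 1. They differ in how they learn the triples with two members in one block.

```
Procedure TwoRounds(m):
1. Split V into ⌈(n-1)/m⌉ blocks of size at most m.
2. Round 1: ask every triple with at least two members in one block.
3. Round 2: for every three blocks, ask their probes.
4. Return the tree that agrees with all the answers.

Procedure ThreeRounds:
1. Split V as above, with m = ⌈√n⌉.
2. Round 1: ask every triple contained in a block.
3. Choose an interval order for each block.
4. Round 2: ask every triple made of two consecutive members
   of a block and one leaf outside that block.
5. Round 3: for every three blocks, ask their probes.
6. Return the tree that agrees with all the answers.
```

Figure 1: Two deterministic procedures that return $T$, and hence $\mathcal S$.

Before the last round, every triple that meets at most two blocks is known. For `ThreeRounds` this follows from Proposition 2. By Theorem 1, the last round determines all other triples, so only $T$ agrees with the answers. The procedures run in polynomial time, because a tree consistent with given resolved triples and fans can be found in polynomial time (Ng and Wormald 1996).

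If there are $g$ blocks, then $g-1<n/m$ and $\binom g3\le(g-1)^3/6$. So the last round has at most

$$3\min\{k,m\}\binom g3\le\frac{\min\{k,m\}\,n^3}{2m^3}$$

queries. At most $nm/2$ pairs lie within blocks, so the first round of `TwoRounds` has at most $mn^2/2$ queries. The rounds of `ThreeRounds` have at most $n(m-1)^2/6\le n^2/6$, $n^2$ and $n^2/2$ queries, respectively. We have proved the following.

**Theorem 2** *Let $\mathcal S$ be a regular structure with at most $k$ shallow latent nodes, and let Assumption 1 hold.*

1. *For every integer $m\ge1$, `TwoRounds`$(m)$ finds $\mathcal S$ with at most $mn^2/2$ queries in the first round and $\min\{k,m\}n^3/(2m^3)$ in the second. For $m=\lceil\min\{(kn)^{1/4},n^{1/3}\}\rceil$, the total is at most $mn^2$.*
2. *`ThreeRounds` finds $\mathcal S$ with at most $5n^2/3$ queries, without knowing $k$.* □

Two rounds become cheaper when the degrees are small. The next algorithm splits the leaves by a random sample, as in randomized sorting. A second, denser sample deals with nodes that have many children.

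**Theorem 3** *Let $3\le\Delta\le n^{2/3}$. Under Assumption 1, a randomized two-round algorithm finds every regular structure of maximum degree at most $\Delta$ with $O(n^2\sqrt\Delta)$ queries.*

**Proof:** Put $s=n^{1/2}\Delta^{1/4}$, so that $\Delta\le s\le n$. Place each leaf in $R'$ independently with probability $\Delta/s$. Place each member of $R'$ in $R$ independently with probability $1/\Delta$. Add one fixed leaf to both sets.

*Round 1.* Ask all triples $\{x,y,w\}$ with $y\in R'$ and $w\in R$. Their expected number is $O(n^3\Delta/s^2)=O(n^2\sqrt\Delta)$.

For $x\notin R$, let $K(x)$ be the largest clade that contains $x$ and avoids $R$, and let $P(x)$ be its parent. We now know $T|(R\cup\{x\})$, and hence $P(x)\cap R$. Choose $w(x)$ in this set. Then

$$P(x)=\langle x,w(x)\rangle,\qquad K(x)=\{x\}\cup\{y: xy|w(x)\}.\tag{2}$$

By (2), we already know $K(x)$ for every $x\in R'\setminus R$. Take the leaves that belong neither to $R$ nor to one of these clades, and sort them into *bins* according to the set $P(x)\cap R$.

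*Round 2.* Ask the following triples:

- all triples $\{x,y,w(x)\}$ with $x\notin R$;
- all triples inside each clade $K(x)$ with $x\in R'\setminus R$;
- all triples inside each bin.

The first family reveals every $K(x)$ and $P(x)$, by (2). Each $K(x)$ either meets $R'$ or lies in a bin, so all clades avoiding $R$ are now known. Consider a non-singleton clade that meets $R$. If two of its children meet $R$, it is $\langle w,w'\rangle$ for some $w,w'\in R$ and is known from Round 1. Otherwise it is some $P(x)$. Hence $T$ is determined.

*Cost of Round 2.* The first family has at most $n^2$ triples. For the others, fix an interval order of $T$. A *gap* of a sample is a maximal interval that avoids it. At sampling rate $p$, the length of the gap containing a given leaf has second moment $O(p^{-2})$. So the sum of the cubes of the gap lengths has expectation $O(n/p^2)$. The distinct clades $K(x)$ are disjoint and each lies in a gap of $R$. Hence the second family has expected size $O(ns^2)$.

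Let $U$ be the bin for a set $C\subseteq R$. Let $K^-$ and $K^+$ be the smallest and largest clades whose intersection with $R$ is $C$. The set $U\setminus K^-$ lies in $K^+\setminus K^-$, and therefore in at most two gaps of $R$. Every $x\in U\cap K^-$ has $P(x)=K^-$, so it lies in a child of $K^-$ that avoids $R'$. Thus $U\cap K^-$ lies in at most $\Delta$ gaps of $R'$. By convexity,

$$|U|^3\le16\sum_{G}|U\cap G|^3+4\Delta^2\sum_{G'}|U\cap G'|^3,$$

where $G$ and $G'$ range over the gaps of $R$ and $R'$. The bins are disjoint, so the third family has expected size

$$O\big(ns^2+\Delta^2n(s/\Delta)^2\big)=O(ns^2)=O(n^2\sqrt\Delta).$$

Finally, abort if the number of queries would exceed three times the bound on its expectation. By Markov's inequality, this happens with probability at most $1/3$. □

## 7 Discovery in Few Rounds: The Lower Bounds

Fix a rooted tree $F$ with $n$ leaves, called *positions*. A bijection $\pi$ from the positions to the manifest variables gives a structure $\mathcal S_\pi$, as in Proposition 1 (2). We choose $\pi$ uniformly at random, and the algorithm may know $F$. In Lemmas 2 and 3 we may fix the algorithm's random choices and average over them afterwards.

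A *knot* is a clade $\kappa=\{p_1,p_2,p_3\}$ with $p_1p_2|p_3$. The pair $\{\pi(p_1),\pi(p_2)\}$ is then a sibling cluster of $\mathcal S_\pi$. An algorithm *solves* $\kappa$ if this pair is one of the sets in its output. It *hits* $\kappa$ if one of its queries contains $\pi(\kappa)$.

**Lemma 2** *For any algorithm and knot $\kappa$, $\Pr[\kappa\text{ is solved}]\le\frac13+\Pr[\kappa\text{ is hit}]$.*

**Proof:** Consider six bijections that differ only by a permutation of $\kappa$. Suppose the knot is not hit under one of them. By Lemma 1 (3) and Proposition 1 (2), the algorithm then has the same run under all six. Its output is a partition, so it contains at most one of the three pairs in $\pi(\kappa)$. It solves the knot under at most two of the six bijections. □

A quartet containing two prescribed variables can hit a knot only if one of them lies in it. So each round of `FindSC`, whose quartets share two standing members, hits at most two knots. Our procedures have just one standing member, $X_0$.

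The next lemma is the key to the two-round bounds. We show that the variables in a knot can usually be exchanged with three others without changing any first-round answer. The second round then cannot tell where to look.

**Lemma 3** *Suppose that $F$ has $j$ disjoint clades, called* groups, *each with $s\ge6$ leaves. Suppose that every child of a group has at most $h$ leaves, and that all groups contain the same positive number of knots. Choose $\kappa$ uniformly among these knots, independently of $\pi$. For a two-round algorithm with at most $Q_1$ queries in the first round and $Q_2$ in the second,*

$$\Pr[\kappa\text{ is solved}]\le\frac13+\frac{100\,hs\,Q_1}{\binom n3}+\frac{4Q_2}{j\binom{s-3}{3}}.$$

**Proof:** By Lemma 2, it suffices to bound the probability of a hit. A query contains four triples, so the first round hits $\kappa$ with probability at most $4Q_1/\binom n3$.

Let $G$ be the group containing $\kappa$. Choose a uniformly random set $\kappa'$ of three positions in $G\setminus\kappa$. Let $\sigma$ be an involution, chosen by a fixed rule, that exchanges $\kappa$ with $\kappa'$ and fixes all other positions. Put $\pi'=\pi\circ\sigma$, so that $\pi'(\kappa')=\pi(\kappa)$. If the second round on $\mathcal S_\pi$ hits $\kappa$, then one of two events occurs:

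- (a) a second-round query on $\mathcal S_{\pi'}$ contains $\pi'(\kappa')$;
- (b) the first-round answers on $\mathcal S_\pi$ and $\mathcal S_{\pi'}$ differ.

Given $(\kappa,\kappa')$, the bijection $\pi'$ is uniform. Hence $\pi'$ is independent of $\kappa'$. The set $\kappa'$ takes any given value with probability at most $1/(j\binom{s-3}3)$. Conditioning on $\pi'$, we find that (a) has probability at most $4Q_2/(j\binom{s-3}3)$.

For (b), fix $\kappa$ and $\kappa'$. Let $N$ be the union of the children of $G$ that meet $\kappa\cup\kappa'$. The knot lies in one child, so $|N|\le4h$. The map $\sigma$ preserves the type of a triple $t$ of positions in each of the following cases.

- The triple $t$ avoids $\kappa\cup\kappa'$. Then $\sigma$ fixes its members.
- The triple $t$ is not contained in $G$. Then Lemma 1 (3) applies.
- The triple $t$ lies in $G$ and has exactly one member in $N$. Then the other two members are fixed, and neither shares a child of $G$ with the first, before or after $\sigma$.

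Any remaining triple has one member in $\kappa\cup\kappa'$, a second in $N$ and a third in $G$. There are at most $6\cdot4h\cdot s$ of these. The first-round queries contain at most $4Q_1$ triples of variables, and under $\pi$ each occupies a uniformly random triple of positions. By Proposition 1 (2), event (b) has probability at most $96hsQ_1/\binom n3$. Adding the three bounds proves the lemma. □

Suitable choices of $F$ now show that both two-round algorithms of Section 6 are optimal. For `TwoRounds`, this holds along the tradeoff between its rounds.

**Theorem 4** *There is a constant $\varepsilon>0$ such that the following hold for large $n$, for randomized two-round algorithms that find the sibling clusters.*

1. *Let $k\ge4$, and let $m$ be an integer with $1\le m\le n/12$. An algorithm for structures with at most $k$ shallow latent nodes has*
$$Q_1\ge\varepsilon mn^2\qquad\text{or}\qquad Q_2\ge\varepsilon\min\{k,m\}\,n^3/m^3.$$
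2. *Let $\Delta\ge3$. An algorithm for structures of maximum degree at most $\Delta$ has cost at least $\varepsilon n^2\min\{\Delta^{1/2},n^{1/3}\}$.*

**Proof:** The algorithm solves $\kappa$ with probability at least $2/3$. So Lemma 3 gives

$$Q_1=\Omega\big(n^3/(hs)\big)\qquad\text{or}\qquad Q_2=\Omega(js^3).\tag{3}$$

For (1), take $s=\lfloor n/(2m)\rfloor\ge6$ and $j=\min\{m,\lfloor(k-1)/3\rfloor\}\ge\min\{k,m\}/6$. The children of each group are one knot and $s-3$ single leaves, so $h=3$. Attach the groups and the remaining $n-js\ge n/2$ leaves to the root. There are $3j+1\le k$ shallow latent nodes, and (3) is the claim.

For (2), put

$$d=\min\{\Delta-1,\lfloor n^{2/3}\rfloor\},\qquad h=\lceil3n^{1/2}d^{-3/4}\rceil,\qquad s=hd,\qquad j=\lfloor n/s\rfloor.$$

Then $d\ge2$, $h\ge3$ and $s=\Theta(n^{1/2}d^{1/4})=O(n^{2/3})$. Give each group $d$ children, each a binary caterpillar with $h$ leaves. Such a caterpillar contains exactly one knot. Join the groups and the remaining leaves by any binary tree. All degrees are at most $\Delta$, and both quantities in (3) are $\Theta(n^2\sqrt d)$. □

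The difficulty is not confined to one hidden cluster. For $d=\lfloor n^{2/3}\rfloor$, the last construction has $\Theta(n)$ knots in its groups. By Lemma 3, a two-round algorithm with $o(n^{7/3})$ queries solves an expected fraction of at most $1/3+o(1)$ of them.

We can now establish the table in Section 1.

**Theorem 5** *Let $2\le k\le n$ and $r\ge1$. Under Assumption 1, the least cost of an $r$-round algorithm that finds the sibling clusters of every regular structure with at most $k$ shallow latent nodes is*

$$
\begin{cases}
\Theta(n^3) & \text{if } r=1 \text{ and } k\ge3,\\
\Theta\big(\min\{k^{1/4}n^{9/4},\,n^{7/3}\}\big) & \text{if } r=2 \text{ and } k\ge4,\\
\Theta(n^2) & \text{otherwise.}
\end{cases}
$$

*This holds for both deterministic and randomized algorithms.*

**Proof:** Asking all triples gives the first upper bound. Theorem 2 gives the second, and the third for $r\ge3$. In the remaining cases $r\ge k-1$, and we use Theorem 1 of Chen and Zhang (2006a). It says that, for distinct manifest variables $X,W,Z$, the variables $X$ and $Z$ are in different sibling clusters exactly when some quartet containing $X,W,Z$ is a dogbone separating them. So one round with the $\binom{n-2}2$ quartets containing $X$ and $W$ finds the cluster of $X$. After at most $k-1$ such rounds, any remaining variables form the last cluster.

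For the first lower bound, attach one knot and $n-3$ leaves to a root. There are three shallow latent nodes. By Lemma 2, a one-round algorithm of cost $Q$ has $4Q/\binom n3\ge1/3$.

For the second, apply Theorem 4 (1) with $m=\lfloor\min\{(kn)^{1/4},n^{1/3}\}\rfloor$. For this value, $\min\{k,m\}n^3/m^3\ge mn^2$.

For the third, compare the star with the structure in which a uniformly random pair of leaves is moved to a new latent node adjacent to the center. Only a query containing that pair distinguishes the two. A run of cost $Q$ on the star covers at most $6Q$ pairs. If it misses the chosen pair, the algorithm gives the same output on both structures and errs on at least one. The two error probabilities therefore sum to at least $1-6Q/\binom n2$. Their sum is at most $2/3$, so $Q\ge\binom n2/18$, for any number of rounds. □

## 8 An Example

We run `TwoRounds`$(2)$ with blocks $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$ and $C=\{c_1,c_2\}$ on the tree

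$$T=\big(\,((a_1,b_1),c_1,c_2),\ a_2,\ b_2\,\big).$$

- The first round asks the 12 non-transversal triples. The answers also fit $T'=((a_1,b_1,c_1,c_2),a_2,b_2)$, which has different sibling clusters.
- The tree on $A\cup B$ is $((a_1,b_1),a_2,b_2)$. Its only link is $\{a_1,b_1\}$.
- The tree on $A\cup C$ is $((a_1,c_1,c_2),a_2)$, which has no link. The same holds for $B\cup C$.
- The leaf $c_1$ is nearest to $a_1$. The second round asks only $\{a_1,b_1,c_1\}$, out of eight transversal triples.

The answer $a_1b_1|c_1$ determines $T$. The sibling clusters are $\{a_1,b_1\}$, $\{c_1,c_2\}$ and $\{X_0,a_2,b_2\}$.

## 9 Conclusions

With error-free submodels, the $k$ rounds and $O(kn^2)$ queries of `FindSC` can be replaced by three rounds and $O(n^2)$ queries. For $k\ge4$, neither figure can be improved in the worst case: more rounds save only a constant factor, and two rounds cost a factor of order $\min\{(kn)^{1/4},n^{1/3}\}$ more.

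For structures constrained by their degree, we have determined only the randomized two-round cost. We have not treated erroneous submodels.

## References

[1] Afshar, R., Goodrich, M.T., Matias, P. and Osegueda, M.C. (2020). Reconstructing biological and digital phylogenetic trees in parallel. In *Proc. ESA 2020*. arXiv:2006.15259.

[2] Alon, N., Azar, Y. and Vishkin, U. (1986). Tight complexity bounds for parallel comparison sorting. In *Proc. FOCS 1986*.

[3] Arvanitakis, D., Chatziafratis, V., Luo, Y. and Makarychev, K. (2026). Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461.

[4] Black, H., Mazumdar, A. and Saha, B. (2025). Learning partitions with optimal query and round complexities. arXiv:2505.05009.

[5] Brodal, G.S., Fagerberg, R., Pedersen, C.N.S. and Östlin, A. (2001). The complexity of constructing evolutionary trees using experiments. In *Proc. ICALP 2001*.

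[6] Chakrabarty, D., Dudeja, A. and Saulpic, D. (2026). Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176.

[7] Chen, T. and Zhang, N.L. (2006a). Quartet-based learning of hierarchical latent class models: Discovery of shallow latent variables. In *Proc. 9th International Symposium on Artificial Intelligence and Mathematics*.

[8] Chen, T. and Zhang, N.L. (2006b). Quartet-based learning of shallow latent variables. In *Proc. 3rd European Workshop on Probabilistic Graphical Models*.

[9] Emamjomeh-Zadeh, E. and Kempe, D. (2018). Adaptive hierarchical clustering using ordinal queries. In *Proc. SODA 2018*. arXiv:1708.00149.

[10] Kannan, S.K., Lawler, E.L. and Warnow, T.J. (1996). Determining the evolutionary tree using experiments. *Journal of Algorithms*, 21:26–50.

[11] Ng, M.P. and Wormald, N.C. (1996). Reconstruction of rooted trees from subtrees. *Discrete Applied Mathematics*, 69:19–31.

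[12] Pearl, J. and Tarsi, M. (1986). Structuring causal trees. *Journal of Complexity*, 2:60–77.
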